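# The Limits of Universal Clustering Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Universal Clustering Bounds* shows that thresholding a projection matrix exactly clusters $K$ independent $r$-dimensional subspaces when the noise has small spectral norm. We ask how far any efficient method can improve this guarantee. We measure a method by the factor it loses in noise level against a spectral cut parameter of the noiseless data. Exhaustive search loses only a constant.

Our main result is that, already for two orthogonal subspaces, every polynomial-time method loses a factor of order $\sqrt{\log r/\log\log r}$, unless NP has randomized algorithms running in time $s^{O(\log\log s)}$ on inputs of size $s$. The exponent is sharp: we give a polynomial-time method that loses $O(\sqrt{\log 4r})$, for any number of clusters and samples. Finally, for two clusters and $r$ a power of four, the best factor attainable from the magnitudes of the projection entries alone is $\Theta(\sqrt r)$, unconditionally.

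## 1 Introduction

Anonymous (n.d.) treats K-means and orthogonal nonnegative matrix factorization (ONMF) as instances of subspace clustering, and proves one deterministic guarantee for all three. That guarantee depends on the smallest within-cluster entry of a projection matrix, and it loses a further factor $\sqrt{Kr}$. The paper leaves tighter guarantees, for relaxations of its estimator, to future work.

We identify two barriers to that program. Methods that discard the signs of the projection, as thresholding does, must lose a factor of order $\sqrt r$. Methods that keep the signs can reduce this to $\sqrt{\log r}$, and there they meet a computational barrier. The hard instances have a unique clustering that exhaustive search finds, and every competing split is far worse, even one that moves a single sample. Ruling out all these competitors is the main difficulty in the proof. A gap of $\sqrt{\log\log r}$ remains between our upper and lower bounds for polynomial time.

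## 2 Every Cut at Once

### The Model

We observe $X=L+Z\in\mathbb R^{m\times n}$, and we know $K$ and $r$. The true clusters $\Omega_1,\dots,\Omega_K$ partition the columns. The columns of $L$ in each cluster span an $r$-dimensional subspace. These subspaces are independent, so $L$ has rank $Kr<\min(m,n)$. The noise $Z$ is arbitrary, and $\|\cdot\|$ is the spectral norm.

Let $P$ be the orthogonal projection onto the row space of $L$. It is block diagonal, with one block of rank $r$ per cluster. Let $\hat P$ project onto the $Kr$ leading right singular vectors of $X$, and put $\delta=\sigma_{Kr}(L)-\sigma_{Kr+1}(X)$. If $\delta>0$, then

$$\eta:=\|\hat P-P\|\le 2\|Z\|/\delta. \tag{1}$$

Indeed, the ranks are equal, so $\eta=\|P(I-\hat P)\|$. Moreover,
$$\sigma_{Kr}(L)\,\|P(I-\hat P)\|\le\|L(I-\hat P)\|\le\sigma_{Kr+1}(X)+\|Z\|\le2\|Z\|.$$

### From Entries to Cuts

Let $\Pi_S$ be the coordinate projection onto a set $S$. For symmetric $M$, write
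$$\operatorname{cut}_M(S):=\|M_{S,S^c}\|=\|M\Pi_S-\Pi_SM\|.$$
This quantity is 1-Lipschitz in $M$. Define
$$\gamma:=\min\{\operatorname{cut}_P(S):\ \emptyset\ne S\subsetneq\Omega_k\text{ for some }k\}.$$
Unions of clusters have $\operatorname{cut}_P(S)=0$, and all other sets have $\operatorname{cut}_P(S)\ge\gamma$.

A method **has factor $g$** if it returns the true clusters whenever

$$\delta\gamma>g\,\|Z\|. \tag{2}$$

A randomized method must succeed with probability at least $2/3$. Exhaustive search has factor 4. In that case (1) gives $\eta<\gamma/2$, so the unions of clusters are the $2^K$ sets with the smallest $\operatorname{cut}_{\hat P}$.

For comparison, the condition in Anonymous (n.d.) is $\delta\epsilon>\sqrt{8Kr}\,\|Z\|$, where $\epsilon$ is the smallest magnitude of a within-cluster entry of $P$. Any split of $\Omega_k$ gives a block with a row or column of length at least $|\Omega_k|/2$. Hence $\gamma\ge\epsilon\sqrt{\min_k|\Omega_k|/2}$.

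## 3 One Random Walk for Every Cluster

Our method merges two groups of samples when random walks started from them become hard to distinguish. For probability vectors, write $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Put $T=\lceil4\ln 4r\rceil$.

Start with $n$ singleton groups. While more than $K$ groups remain, do the following.

1. For each group $C$, choose a unit vector $u_C$ supported on $C$ that maximizes the norm of $\hat y_C=(I-\Pi_C)\hat Pu_C$. Thus $\|\hat y_C\|=\operatorname{cut}_{\hat P}(C)$. Declare all groups inactive.
2. Activate the inactive group with the largest $\|\hat y_C\|$. Define a Markov chain on the groups in which inactive groups are absorbing and, for active $C$,
$$\hat M(C,C')=\|\Pi_{C'}\hat y_C\|^2/\|\hat y_C\|^2.$$
3. Let $\hat p_t^C$ be row $C$ of $\big((I+\hat M)/2\big)^t\hat M$. If $h(\hat p_t^C,\hat p_t^{C'})\le1.2$ for some $C\ne C'$ and $0\le t<T$, merge one such pair and start the next round. Otherwise return to step 2.

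The signs of $\hat P$ enter through the singular vectors $u_C$.

## 4 Exact Guarantees and Where They End

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for randomized polynomial-time methods on rational inputs with $K=2$.*

*(a) If a method has a constant factor for all $r$, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If a method has factor $c\sqrt{\log r/\log\log r}$ for all large $r$, then $\mathrm{NP}\subseteq\mathrm{RTIME}(s^{O(\log\log s)})$.*

*Both statements hold even if the method is only required to work when $n=4r$, the matrix $X$ is nonnegative, the two subspaces are orthogonal, and the nonzero singular values of $L$ lie in $[1,2]$.*

The method of Section 3 nearly attains this bound.

**Theorem 2.** *For all $K,r,m,n$ in the model of Section 2, the method of Section 3 has factor $180\sqrt{\ln 4r}$.*

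**Corollary 1 (Optimal exponent).** *Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(s^{O(\log\log s)})$, a polynomial-time method with factor $O((\log 4r)^\alpha)$ exists if and only if $\alpha\ge1/2$.*

Call a method *sign-blind* if its output depends on $X$ only through the numbers $|\hat P_{ij}|$. Examples are the closed-form estimator of Anonymous (n.d.) and spectral clustering with affinities $|\hat P_{ij}|$ or $\hat P_{ij}^2$.

**Theorem 3.** *Let $K=2$. Some polynomial-time sign-blind method has factor $5\sqrt r$. If $r\ge4$ is a power of four, no sign-blind method has a factor below $\sqrt r/2$, whatever its running time.*

### Practical Considerations

The method does not need to know $\gamma$ or $\|Z\|$. For ONMF and K-means with linearly independent centers, $r=1$ and its factor is an absolute constant. In K-means with largest cluster size $N$, we have $\gamma=\sqrt{N-1}/N$. The required ratio $\delta/\|Z\|$ therefore falls from $\sqrt{8K}\,N$ to $O(\sqrt N)$.

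The method uses polynomially many arithmetic operations and singular value decompositions. For rational $X$, polynomially many bits of precision suffice. The comparisons in the proof have constant slack, and $\gamma$ and the singular value gap of $X$ are at least $2^{-\mathrm{poly}}$ in the input length. If $\operatorname{rank}X>Kr$, this follows from (2) and $\|Z\|\ge\sigma_{Kr+1}(X)$. Otherwise $\hat P$ is rational of polynomial bit length, and $\gamma$ is within a factor two of one of its nonzero cuts.

## 5 Related Work

Clustering from $\hat P$, and merging groups using its entries, go back to Costeira & Kanade (1998). Recently, Mrabah et al. (2026) used the affinity $\hat P_{ij}^2$ and proved subspace preservation and connectivity conditions for noiseless data. Wang & Xu (2016) and Wang et al. (2016) give deterministic guarantees for sparse subspace clustering. They bound the noise column by column and allow dependent subspaces, so their conditions are not comparable with (2). The closest guarantee to ours is that of Anonymous (n.d.). We know of no published computational lower bound for conditions of the form (2).

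Condition (2) resembles the stability promise of Bilu & Linial (2012). Makarychev et al. (2014) solve Max Cut under stability of order $\sqrt{\log n}\log\log n$, and give lower bounds for algorithms that must also never err on unstable inputs. Theorem 1 asks nothing of a method outside the promise. Charikar et al. (2017) study a related objective, the largest number of cut edges at a vertex, and give an $O(\sqrt n)$-approximation.

Our proofs borrow several ideas. Bounding the distance between neighboring random walks by an entropy increment is the method of Benjamini et al. (2015). Our reduction uses a truncation of the long code (Bellare et al., 1998), decoded through small certificates as is common for promise constraint satisfaction (Barto et al., 2021). The use of projections that rarely identify two labels follows Khot (2002). Moving evaluation points one coordinate at a time and descending through a circuit come from interactive proofs (Lund et al., 1992; Goldwasser et al., 2015). Here these last two tools serve to exclude every unintended cut.

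## 6 Proofs

### 6.1 A Graph with Only One Small Cut

Theorem 1 rests on the following construction.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Given a Boolean formula $\varphi$ of size $s$ and an integer $2\le D\le s$, put $r=2^{\lceil c_0(D+\log s)\log D\rceil}$. In time $r^{O(1)}$ one can construct a symmetric $2r\times2r$ matrix $W$ with zero diagonal and entries in $\{0,1,D\}$. If $\varphi$ has exactly one satisfying assignment $x^*$, there is a set $S^*$ of $r$ indices such that:*

1. *$\operatorname{cut}_W(S^*)\le1$;*
2. *$\operatorname{cut}_W(S)>\sqrt D$ for every nonempty proper $S$ other than $S^*$ and its complement;*
3. *$x^*$ can be read from the partition $\{S^*,(S^*)^c\}$ in time $r^{O(1)}$.*

We regard a Boolean function on $\{0,1\}^\Sigma$ as a function of subsets of $\Sigma$. Its degree is that of its real multilinear polynomial. A *certificate* for $f$ at $A$ is a set $J$ such that $f(A')=f(A)$ whenever $A'\cap J=A\cap J$. We use three published results.

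**Fact 1** (Huang, 2019; in this form, Aaronson et al., 2021, Theorem 1). Let $\lambda(f)$ be the spectral norm of the adjacency matrix of the hypercube edges on which $f$ changes value. Then $\deg f\le\lambda(f)^2$.

**Fact 2** (Nisan and Smolensky; see Buhrman & de Wolf, 2002). A Boolean function of degree at most $D$ has a decision tree of depth at most $2D^4$. It therefore has a certificate of at most that size at every input.

**Fact 3** (PCP theorem and parallel repetition; Arora et al., 1998; Raz, 1998). Given a circuit $\psi$ of size $s$ and $\rho\in(0,1/2)$, one can construct in time $s^{O(\log(1/\rho))}$ a NAND circuit $\Gamma$ of size $s^{O(1)}$ on the same inputs, together with a two-prover game of the following form.

The game is a list of question pairs $(q,q')$. Every question has a set of $O(\log(1/\rho))$ wires of $\Gamma$, with $I_{q'}\subseteq I_q$ for each pair. An answer assigns bits to those wires. Each first-prover question $q$ has a set of admissible answers. A pair is won if the answer to $q$ is admissible and restricts to the answer to $q'$.

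- If $\psi(x)=1$, the wire values of $\Gamma$ on $x$ win every pair.
- If $\psi$ is unsatisfiable, no strategy wins more than a fraction $\rho$ of the pairs.

This is the repeated clause–variable game. The circuit $\Gamma$ computes the PCP proof from the witness, which the standard constructions do in polynomial time.

#### Linear forms

Put $\kappa=2D^4+1$, and take a prime field $\mathbb F$ with $\kappa^2<|\mathbb F|\le2\kappa^2$. By adding variables forced to zero, assume that $\varphi$ has $2^a$ variables.

Identify integers with their binary expansions, least significant bit first. Let $\chi_i$ be the multilinear polynomial that equals 1 at the Boolean point $i$ and 0 at the other Boolean points. For $z\in\mathbb F^a$, define the nonzero linear form $x(z)=\sum_i\chi_i(z)x_i$.

For each $z\in\mathbb F^a$ and $b\in\mathbb F$, apply Fact 3 with $\rho=1/(2\kappa^2)$ to
$$\psi_{z,b}(x)=\varphi(x)\wedge[x(z)=b].$$
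Let $\mu=O(\log D)$, with $\mu\ge3$, bound the number of wires per question. Pad every resulting circuit $\Gamma_{z,b}$ to $2^\ell=s^{O(1)}$ wires $w_0,w_1,\dots$, listed in topological order with the inputs first. Treat the wires as formal variables. Different circuits share only the inputs.

Within one circuit, for $2^a\le t\le2^\ell$ and $y\in\mathbb F^\ell$, set
$$w^t(y)=\sum_{i<t}\chi_i(y)w_i.$$
This form is affine in each coordinate of $y$, and
$$w^t(i)=w_i\quad(i<t),\qquad w^{t+1}(y)=w^t(y)+\chi_t(y)w_t,\qquad w^t(z,0)=x(z).$$
Also, $w^{2^a}(z,z')$ is a scalar multiple of $x(z)$.

#### Registers

A *register* $U$ consists of a space of linear forms and a set $\Sigma_U$ of linear functionals on that space, called *labels*. For a list $\mathcal E$ of forms and a set $I$ of wires, the register $[\mathcal E;I]$ has the space spanned by $\mathcal E$ and those wires. Its labels are all functionals with values in $\{0,1\}$ on the wires in $I$.

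For each circuit we include the following registers, with all choices of their parameters.

- **Point registers** are $[w^t(y),w^t(y');I]$, where $I\subseteq\{0,\dots,t-1\}$ and $|I|\le\mu$. We allow $y=y'$. They include the *base registers* $R_z=[x(z);\emptyset]$, whose labels we identify with $\mathbb F$.
- **Line registers** are $[w^t(y_{j\to0}),w^t(y_{j\to1}),w^t(y'_{j\to0}),w^t(y'_{j\to1});I]$, with $I$ as above. Here $y_{j\to\alpha}$ is $y$ with coordinate $j$ replaced by $\alpha$.
- **Gate registers** are $[w^t(y);\{i,j,t\}]$ for a gate $w_t=1-w_iw_j$, keeping only the labels that obey the gate.
- **Test registers** are $[x(z);I_q]$ for a first-prover question $q$ of $\Gamma_{z,b}$. We delete the labels that both give $x(z)$ the value $b$ and give an inadmissible answer.

We also include a register $O$ with the zero space and one label. Identical registers are identified. There are $s^{O(\log D)}$ registers, each with at most $|\mathbb F|^42^\mu=D^{O(1)}$ labels.

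Write $U\to V$ if the space of $V$ lies in that of $U$ and restriction defines a map $\pi:\Sigma_U\to\Sigma_V$. Evaluating all circuits at $x^*$ gives every register a *true label*. These labels are compatible with all arrows.

#### The graph

For each arrow between distinct registers, factor $\pi$ into *elementary maps*: a sequence of quotients that each identify one pair of labels, followed by an injection. Use fresh intermediate label sets for each arrow. The true label of an intermediate set is the image of the true label of $U$.

For every label set $\Sigma$, intermediate or not, create a vertex $(\Sigma,A)$ for each $A\subseteq\Sigma$ with $|A|\le2D$. Add two kinds of edges.

- Join $(\Sigma,A)$ and $(\Sigma,A')$ with weight 1 if $A$ and $A'$ differ in one label.
- For each elementary map $\pi:\Sigma\to\Sigma'$ and each $A\subseteq\Sigma'$ with $|A|\le D$, join $(\Sigma',A)$ and $(\Sigma,\pi^{-1}A)$ with weight $D$. The latter vertex exists because $|\pi^{-1}A|\le D+1$.

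There are $s^{O(\log D)}D^{O(D)}\le r$ vertices when $c_0$ is large enough.

Let $S^*$ consist of the vertices whose set contains the true label. Its size is computable without knowing $x^*$. Attach pendant vertices by edges of weight $D$ to $(\Sigma_O,\Sigma_O)\in S^*$ and to $(\Sigma_O,\emptyset)\notin S^*$, until both sides have $r$ vertices. Each pendant vertex lies on the side of its neighbor. Let $W$ be the weighted adjacency matrix.

The set $S^*$ cuts no edge of weight $D$. The unit edges it cuts are those that toggle a true label, and they form a matching. This proves item 1. For item 3, $x_i^*=1$ exactly when $(\Sigma_{R_i},\{1\})$ is on the same side as $(\Sigma_O,\Sigma_O)$.

For item 2, fix any $S$ with $\operatorname{cut}_W(S)\le\sqrt D$. It cuts no edge of weight $D$. We show in three steps that membership in $S$ is a function of membership in $S^*$.

#### Step 1: The cut defines compatible functions of low degree

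Fix a label set $\Sigma$, and let $f(A)$ indicate whether $(\Sigma,A)\in S$. For $|A|\le2D$, the subsets of $A$ induce a hypercube in the graph. Its cut matrix is a submatrix of $W_{S,S^c}$, so by Fact 1, $f$ has degree at most $D$ on it. Hence the coefficients
$$c_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(A')$$
vanish for $D<|A|\le2D$. The multilinear polynomial $f_\Sigma$ with coefficients $c_A$, $|A|\le D$, therefore agrees with $f$ on all sets of size at most $2D$.

A multilinear polynomial of degree at most $d$ that vanishes on all sets of size at most $d$ is zero. Applied to the multilinearization of $f_\Sigma^2-f_\Sigma$, this shows that $f_\Sigma$ is Boolean on *all* subsets of $\Sigma$.

For an elementary map, the uncut edges of weight $D$ give $f_{\Sigma'}(A)=f_\Sigma(\pi^{-1}A)$ when $|A|\le D$. Both sides have degree at most $D$, so they agree everywhere. Write $f_U=f_{\Sigma_U}$. Composing elementary maps, we obtain

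$$f_V(A)=f_U(\pi^{-1}A)\qquad\text{for all }U\to V\text{ and }A\subseteq\Sigma_V. \tag{3}$$

#### Step 2: Base registers depend only on their true labels

Suppose $f_{R_z}(A)\ne f_{R_z}(A\cup\{b\})$ with $b\notin A$. We claim that $\psi_{z,b}$ is satisfiable. Since $x^*$ is unique, this forces $b=x^*(z)$.

In the game for $\psi_{z,b}$, let $U_q$ be the test register of a first-prover question $q$. For a second-prover question $q'$, let $U_{q'}$ be the point register $[x(z);I_{q'}]$. Each pair gives arrows $U_q\to U_{q'}\to R_z$.

For a question $p$ of either prover, let $\Sigma_p^b$ be the labels $\omega$ of $U_p$ with $\omega(x(z))=b$. For $Y\subseteq\Sigma_p^b$, put
$$F_p(Y)=f_{U_p}\big(\{\omega:\omega(x(z))\in A\}\cup Y\big).$$
By (3), $F_p(\emptyset)=f_{R_z}(A)$ and $F_p(\Sigma_p^b)=f_{R_z}(A\cup\{b\})$, and these values differ.

By Fact 2, choose a certificate $J_q$ for $F_q$ at $\emptyset$ and a certificate $J_{q'}$ for $F_{q'}$ at $\Sigma_{q'}^b$, each of size at most $\kappa$. Both are nonempty. For a pair $(q,q')$ with restriction map $\pi$,
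$$F_q(\pi^{-1}J_{q'})=F_{q'}(J_{q'})=F_{q'}(\Sigma_{q'}^b)\ne F_q(\emptyset).$$
Thus $\pi^{-1}J_{q'}$ meets $J_q$.

Let each prover answer according to a uniformly random label in the certificate of its question. Labels in $\Sigma_q^b$ give admissible answers, so every pair is won with probability at least $\kappa^{-2}>\rho$. Fact 3 proves the claim.

#### Step 3: A deviation anywhere reaches a base register

Set $\theta(0)=f_O(\emptyset)$ and $\theta(1)=f_O(\Sigma_O)$. With $\omega_U^*$ the true label of $U$, define
$$e_U(A)=f_U(A)\oplus\theta\big(\mathbf 1\{\omega_U^*\in A\}\big).$$
These functions satisfy (3) and have certificates of size at most $\kappa$. Call $U$ *live* if $e_U$ is not identically zero. By Step 2 and the arrows $R_z\to O$, no base register is live. We use three rules.

**(i)** If $U\to V$ and $V$ is live, then $U$ is live. This follows from (3).

**(ii)** If $U\to V$ is injective and $U$ is live, then $V$ is live. This holds because $A=\pi^{-1}\pi A$.

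**(iii)** If a line register $U$ is live, then $V_\alpha=[w^t(y_{j\to\alpha}),w^t(y'_{j\to\alpha});I]$ is live for some $\alpha\in\mathbb F$.

To prove (iii), take $A$ with $e_U(A)=1$ and a certificate $J$ at $A$ with $|J|\le\kappa$. The spaces of $V_\alpha$ for any two values of $\alpha$ together span the space of $U$. So two distinct labels have the same restriction $\pi_\alpha$ for at most one $\alpha$. Since $\binom\kappa2<|\mathbb F|$, some $\pi_\alpha$ is injective on $J$. Then $\pi_\alpha^{-1}\pi_\alpha(A\cap J)$ agrees with $A$ on $J$, which gives $e_{V_\alpha}(\pi_\alpha(A\cap J))=1$.

Now suppose that some register is live. It is not $O$. Gate and test registers have injective arrows to point registers; for a gate register, drop the output wire. By (ii) and (iii), some point register $[w^t(y),w^t(y');I]$ is therefore live. We simplify it with three operations.

*Merge the points.* Rules (i) and (iii) replace coordinate $j$ of both points by a common value, while preserving liveness. Doing this for every $j$ gives a live register $[w^t(y'');I]$.

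*Absorb the wires.* If $i\in I$, then $[w^t(y''),w^t(i);I\setminus\{i\}]$ is live by (ii). Merge its points and repeat. We reach a live register of the form $[w^t(y);\emptyset]$.

*Remove a gate.* If $t>2^a$, let $w_i,w_j$ be the inputs of the gate $w_{t-1}$. The space of the gate register on $w^{t-1}(y)$ and $\{i,j,t-1\}$ contains $w^t(y)$, so that register is live by (i). By (ii), so is the point register $[w^{t-1}(y);\{i,j\}]$.

Repeating these operations gives a live register $[w^{2^a}(y);\emptyset]$. Its form is a multiple of some $x(z)$, so $R_z$ is live by (i). This is a contradiction.

Hence $f_U(A)=\theta(\mathbf 1\{\omega_U^*\in A\})$ for every register. The same formula passes to the intermediate label sets by Step 1. Pendant vertices follow their neighbors. So $S$ is empty, everything, $S^*$, or its complement. This proves Proposition 1. ∎

### 6.2 Proof of Theorem 1

Take $W$ from Proposition 1, and set $\tau=1/(4rD)$. Suppose that $\varphi$ has a unique satisfying assignment, and let $W_0$ be $W$ with the edges across $S^*$ deleted. Put $B=I+\tau W_0$, so that $\|B\|\le3/2$. Define
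$$X=[\,I\quad I+\tau W\,],\qquad L=[\,I\quad B\,],$$
with a zero row appended to each. The matrix $X$ is rational, nonnegative, and computable from $\varphi$ alone.

One cluster consists of both copies of $S^*$, and the other of both copies of its complement. Their columns in $L$ span orthogonal coordinate subspaces of dimension $r$. The nonzero singular values of $L$ lie in $[1,2]$. Since $X$ has rank $2r$, we have $\delta\ge1$. Item 1 gives $\|Z\|\le\tau$.

To bound $\gamma$, let $N=\begin{bmatrix}-B\\ I\end{bmatrix}$. Then $LN=0$ and $\|N\|\le2$. Let $S$ be a set of columns that is not a union of clusters, with parts $S_1,S_2$ in the two copies. Since $LP=L$ and $PN=0$,
$$\|B\Pi_{S_2}-\Pi_{S_1}B\|=\|L\Pi_SN\|=\|L(P\Pi_S-\Pi_SP)N\|\le4\operatorname{cut}_P(S).$$
If $S_1\ne S_2$, the matrix on the left has a diagonal entry $\pm1$. If $S_1=S_2$, its norm is $\tau\operatorname{cut}_{W_0}(S_1)$, which exceeds $\tau(\sqrt D-1)$ by items 1 and 2. As $\tau\sqrt D<1$, the two cases give

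$$\delta\gamma>\tfrac14(\sqrt D-1)\,\|Z\|. \tag{4}$$

A polynomial-time method with factor at most $(\sqrt D-1)/4$ therefore finds $x^*$ in time $r^{O(1)}$. On an arbitrary formula, we run the method with this time limit and accept only if the decoded assignment satisfies the formula.

Valiant & Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. By repetition, we decide SAT with one-sided error in time $r^{O(1)}$.

For (a), take $D$ to be a large constant, so that $r=s^{O(1)}$. For (b), take $D=\lceil\log_2s\rceil$. Then $r=s^{O(\log\log s)}$ and $D=\Theta(\log r/\log\log r)$, so (4) applies when $c$ is small enough. ∎

### 6.3 Proof of Theorem 2

Put $\beta=4\eta/\gamma$. By (1), (2), and $T\le5\ln4r$,
$$\eta<\gamma/90,\qquad \beta\sqrt T<8\sqrt5/180<0.1.$$
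Assume inductively that every group lies inside a cluster. Call a group *complete* if it is a whole cluster. Complete groups have $\|\hat y_C\|\le\eta$, and incomplete groups have $\|\hat y_C\|\ge\gamma-\eta$. So all incomplete groups are activated before any complete one.

We show that every merge made while only incomplete groups are active is correct. We then show that a merge occurs by the time they are all active.

**Merges are correct.** For active $C$, put $y_C=(I-\Pi_C)Pu_C$. Then $\|y_C-\hat y_C\|\le\eta$, so $y_C\ne0$. Define $M$ and $p_t^C$ from these vectors, just as $\hat M$ and $\hat p_t^C$ were defined from the $\hat y_C$. The chain $M$ never leaves a cluster.

The normalizations of $y_C$ and $\hat y_C$ are at distance at most $2\eta/\|\hat y_C\|\le\beta$. Corresponding rows $p,q$ of $M$ and $\hat M$ therefore satisfy $h(p,q)\le\beta$. Equivalently, their affinity $\sum_i\sqrt{p_iq_i}$ is at least $1-\beta^2/2$. By concavity, the same holds for the lazy chains $(I+M)/2$ and $(I+\hat M)/2$.

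Summing over one step at a time, the laws of paths of at most $T$ steps have affinity at least $(1-\beta^2/2)^T\ge1-T\beta^2/2$. Passing to endpoints cannot decrease affinity. Thus

$$h(p_t^C,\hat p_t^C)\le\beta\sqrt T<0.1\qquad(0\le t<T). \tag{5}$$

For groups in different clusters, $p_t^C$ and $p_t^{C'}$ have disjoint supports. Hence $h(\hat p_t^C,\hat p_t^{C'})>\sqrt2-0.2>1.2$, and these groups are not merged.

**A merge occurs.** Suppose that exactly the incomplete groups are active. Since there are more than $K$ groups, some cluster contains at least two. We restrict attention to its groups, all of which are active.

Put $a_C=\operatorname{tr}P_{C,C}$, so that $\sum_Ca_C=r$. For $v=Pu_C$, we have $\|\Pi_{C'}v\|^2=\|\Pi_{C'}Pv\|^2\le a_{C'}\|v\|^2$ for every $C'$. If $a_C\le1/2$, then $\|y_C\|^2\ge\|v\|^2/2$, and so $M(C,C')\le2a_{C'}$.

Fewer than $2r$ groups have $a_C>1/2$. Therefore the measure
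$$\nu(C')=2a_{C'}+\sum_{C:\,a_C>1/2}M(C,C')$$
has total mass at most $4r$ and dominates every row of $M$. It also dominates each $p_t^C$, which is a mixture of those rows. By Jensen's inequality, the convex function $\Phi(p)=\sum_ip_i\ln(p_i/\nu_i)$ satisfies

$$-\ln4r\le\Phi(p_t^C)\le0. \tag{6}$$

For $\bar p=(p+p')/2$, the inequality $\mathrm{KL}\ge h^2$ and the triangle inequality give
$$\frac{\Phi(p)+\Phi(p')}2-\Phi(\bar p)=\frac{\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)}2\ge\frac{h(p,p')^2}4.$$
Moreover, $M(C,C)=0$, so
$$p_{t+1}^C=\sum_{C'\ne C}M(C,C')\,\frac{p_t^C+p_t^{C'}}2.$$

Suppose that $h(p_t^C,p_t^{C'})>1$ for all $C\ne C'$ and all $t<T$. By convexity, $\max_C\Phi(p_t^C)$ then drops by more than $1/4$ at each step. At time $T$ it is below $-T/4\le-\ln4r$, contradicting (6).

Some pair therefore has distance at most 1 at some $t<T$. By (5), that pair passes the test. After $n-K$ correct merges, the groups are the true clusters. ∎

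### 6.4 Proof of Theorem 3

**Upper bound.** Return a minimum cut for the weights $\hat P_{ij}^2$. The block of $\hat P$ across the true cut has rank at most $2r$ and norm at most $\eta$. So the true cut has weight at most $2r\eta^2$, while every other nontrivial cut has weight at least $(\gamma-\eta)^2$. With $g=5\sqrt r$, (1) and (2) give $\gamma>(1+\sqrt{2r})\eta$. The true cut is then the unique minimum.

**Lower bound.** Write $r=4^j$, and let $J_d$ be the $d\times d$ all-ones matrix. The matrix $H=(J_4/2-I_4)^{\otimes j}$ is symmetric and orthogonal, with entries $\pm1/\sqrt r$. For $Q=J_r/r$, we have $HQ=QH=Q$. Put
$$A=Q/2,\qquad B=H/(2\sqrt r).$$
All entries of both matrices have magnitude $1/(2r)$, but $\|A\|=\sqrt r\,\|B\|$.

Index four groups of $r$ coordinates by two bits. Let $F=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $G=\operatorname{diag}(1,-1)$. The symmetric involutions $F\otimes I_2$, $G\otimes F$, and $G\otimes G$ anticommute pairwise. For $Y,Y'\in\{0,A,B\}$, the matrix
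$$R(Y,Y')=F\otimes I_2\otimes Y+G\otimes F\otimes Y'+G\otimes G\otimes H(I-Y^2-Y'^2)^{1/2}$$
is therefore a symmetric involution of trace zero. Hence $E(Y,Y')=(I+R(Y,Y'))/2$ is a projection of rank $2r$. Consider the two instances
$$(X,L)=\big(E(A,B),E(A,0)\big),\qquad (X',L')=\big(E(B,A),E(0,A)\big).$$

The clusters of $L$ are determined by the second bit, and those of $L'$ by the first. Each cluster block has trace $r$, and hence rank $r$. In both instances $\hat P$ equals the data matrix, $P$ equals the signal matrix, and $\delta=1$. Also $|X_{ij}|=|X'_{ij}|$ for all $i,j$.

Since $B^2=I/(4r)$, the matrices $(I-A^2-B^2)^{1/2}$ and $(I-A^2)^{1/2}$ differ by at most $\|B\|$ in norm. Both instances therefore have $0<\|Z\|\le1/(2\sqrt r)$.

It remains to compute $\gamma$. Up to sign, the diagonal block of $2P-I$ on each group is $H-(1-\sqrt3/2)Q$. Any split of a group has cut norm at least $1/\sqrt2$ in $H$, because the block has a row or column with at least $r/2$ entries. So a set that splits a group has cut norm in $2P-I$ at least
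$$1/\sqrt2-(1-\sqrt3/2)>1/2.$$
Any other nonempty proper subset of a cluster is a single group, whose cut norm in $2P-I$ is $\|A\|=1/2$. Thus $\gamma=1/4$.

Both instances satisfy (2) for every $g<\sqrt r/2$. Their clusterings differ, and a sign-blind method has the same output distribution on both. It fails on one of them with probability at least $1/2$. ∎

## References

S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.

Anonymous. Universal clustering bounds. Manuscript under double-blind review, n.d.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, 68(4), 2021.

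M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing*, 27(3), 1998.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21(5), 2012.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1), 2002.

M. Charikar, N. Gupta, and R. Schwartz. Local guarantees in graph cuts and clustering. *IPCO*, 2017.

J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 29, 1998.

S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

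H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190(3), 2019.

S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*, 2014.

N. Mrabah, Y. Melki, M. Bouguessa, R. Ksantini, S. Murtaza, and T. Zia. LoomSC: scalable deep subspace clustering with projector factorization and exact spectral reduction. arXiv:2610.10266, 2026.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

Y. Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016.

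Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *Journal of Machine Learning Research*, 17, 2016.
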